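\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill $\square$\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{Limit points of Mond-Weir relaxations of bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
A bilevel program can be turned into a smooth single-level problem by means of the Wolfe, Mond-Weir, or extended Mond-Weir dual of its lower level. The resulting problems WDP, MDP, and eMDP are solved by relaxation. We determine where the KKT points of the relaxed problems converge, without any constraint qualification on the reformulations. Under lower-level regularity and MPCC-MFCQ, each limit is C-stationary for a bilevel program in which some constraints may have been moved from the follower to the leader. WDP moves no constraint, MDP moves all or none, and eMDP may move any subset. Conversely, every nondegenerate biactive C-stationary point of every such program is a limit. A problem with one C-stationary point can thus have $2^n$ eMDP limits. We then classify a family of relaxations containing all of the above. A member guarantees C-stationarity at strongly regular lower-level solutions if and only if its dual constraints are componentwise, its dual objective lies strictly between the Mond-Weir and Wolfe objectives, and its dual tolerance is of smaller order than its gap tolerance. None of the WDP, MDP, and eMDP schemes qualifies, but adding one term to eMDP gives a scheme that does. Finally, we compare the schemes in terms of their local minimizers.

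\vspace{4pt}\noindent{\bf Keywords.}
Bilevel program, Mond-Weir duality, relaxation method, C-stationarity, spurious stationary point.

\vspace{4pt}\noindent{\bf Mathematics Subject Classification.} 90C30, 90C31, 90C33, 90C46.

\section{Introduction}\label{intro}

We study the optimistic bilevel program
\begin{eqnarray*}
{\rm(BP)}\qquad\min&&F(x,y)\\
\mbox{s.t.}&&G(x,y)\le0,~~y\in\arg\min_{y'}\{f(x,y'):g(x,y')\le0\},
\end{eqnarray*}
where $x\in\R^n$, $y\in\R^m$, and $g$ has $p\ge1$ components. Throughout, $F,G$ are of class $C^2$, $f,g$ are of class $C^3$, and $L(x,y,u):=f(x,y)+u^Tg(x,y)$. The lower level is called convex if all $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex.

The classical single-level substitute for BP is
\begin{eqnarray*}
{\rm(MPCC)}\qquad\min&&F(x,y)\\
\mbox{s.t.}&&G(x,y)\le0,~~\nabla_yL(x,y,u)=0,~~0\le u\perp g(x,y)\le0.
\end{eqnarray*}
Its relaxation methods are judged by the stationarity of their limit points. The benchmark is the method of Scholtes, whose KKT points accumulate at C-stationary points under a constraint qualification tailored to MPCC \cite{Scholtes,HKS}.

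A more recent approach certifies lower-level optimality by a dual feasible point. It was developed with Lagrangian duality in \cite{OA} and with Wolfe duality (WDP) in \cite{LLZZ}. Li, Lin, and Zhu \cite{LLZ} used Mond-Weir duality \cite{MW}. Their reformulation and its relaxations have the form
\begin{eqnarray*}
\min&&F(x,y)\\
\mbox{s.t.}&&G(x,y)\le0,~~g(x,y)\le0,~~\nabla_yL(x,z,u)=0,~~u\ge0,\\
&&f(x,y)-f(x,z)\le t,~~u^Tg(x,z)\ge-s.
\end{eqnarray*}
The case $t=s=0$ is MDP, and the cases $s=0$, $t=0$, and $s=t$ are the schemes MDP$_1$, MDP$_2$, and MDP$_3$. Replacing the last constraint by $u_ig_i(x,z)\ge0$ for all $i$ gives eMDP$(t)$, which performed best in the experiments of \cite{LLZ}. Further variants are compared in \cite{LLZ9}.

By \cite[Theorem B.3]{LLZ}, an accumulation point of KKT points of MDP$_1(t)$ or eMDP$(t)$ is a KKT point of the unrelaxed problem, provided that this problem satisfies the constant positive linear dependence condition (CPLD) there. However, Dempe and Mehlitz \cite{DM} showed that duality-based reformulations violate the Mangasarian-Fromovitz constraint qualification (MFCQ) under the usual convexity assumptions. It is therefore natural to ask what the limits are when nothing is assumed about the reformulation. For a regularized gap function, Bai, Zeng, and Zhang \cite{BZZ} recently proved that they are C-stationary. Their gap function is defined through the solution of an inner problem. In the schemes above, $(z,u)$ is a free variable and need not solve anything. This changes the answer.

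\begin{ex}\label{ex-intro}\rm
Consider
\[
\min~x\quad\mbox{s.t.}\quad x\ge-1,~~y\in\arg\min_{y'}\{\tfrac12(y'-x)^2:y'\ge0\}.
\]
Here MDP$_1(t)$ and eMDP$(t)$ coincide, and $(x,y,z,u)=(-\sqrt{2t},0,-\sqrt{2t},0)$ is feasible for $0<t<1/2$. The constraints $f(x,y)-f(x,z)\le t$ and $-y\le0$ are active, with gradients $\sqrt{2t}\,(-1,1,0,0)$ and $(0,-1,0,0)$. So this is a KKT point, with multipliers $1/\sqrt{2t}$ and $1$. It tends to the origin, although the leader is simply minimizing $x$ over $[-1,\infty)$. Note that $z$ solves the lower-level problem without its constraint. The origin would be optimal if $y\ge0$ were a constraint of the leader.
\end{ex}

We show that, at regular points, this transfer of constraints accounts for all limits of MDP$_1(t)$ and eMDP$(t)$ that are not C-stationary (Theorems \ref{th-limit} and \ref{th-converse}). It disappears when the gap constraint is changed to
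\begin{equation}\label{weighted}
f(x,y)-f(x,z)-\omega\,u^Tg(x,z)\le t\qquad\mbox{with a fixed }\omega\in(0,1).
\end{equation}
We call eMDP$(t)$ with this change the \emph{weighted eMDP}. Its limits are C-stationary whenever the lower-level solution is strongly regular and MPCC-MFCQ holds. Up to a tolerance $s=o(t)$, it is the only scheme with this property in a family that contains the WDP, MDP, and eMDP schemes (Theorem \ref{th-class}).

Section \ref{prelim} introduces this family and our assumptions. Section \ref{limits} characterizes the limits of KKT points, and Section \ref{class} gives the classification. Section \ref{local} deals with local minimizers, including the linear case. Section \ref{concl} summarizes the results and their scope.

\section{Preliminaries}\label{prelim}

The symbol $\nabla$ denotes the gradient, or transposed Jacobian, with respect to the first two arguments, and $\nabla_y$ refers to the second argument. We put $H:=\nabla^2_{yy}L$ and $W:=\nabla(\nabla_yL)\in\R^{(n+m)\times m}$. The letters $c,C$ denote positive constants that may change from line to line.

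\subsection{Stationarity and constraint qualifications}

Let $(\bar x,\bar y,\bar u)$ be feasible to MPCC, and let $I_G$ and $I_g$ be the active index sets of $G$ and $g$. Put
\[
I_{0+}:=\{i:\bar u_i>0\},\qquad I_{00}:=I_g\setminus I_{0+},\qquad I_{-0}:=\{1,\dots,p\}\setminus I_g.
\]
We recall some notions from \cite{SS,Scholtes}. The point is \emph{weakly stationary} if there are multipliers such that, at this point,
\begin{gather}
\nabla F+\nabla G\,\lambda^G+\nabla g\,\lambda^g+W\lambda^L=0,\qquad \lambda^u=\nabla_yg^T\lambda^L,\label{W1}\\
0\le\lambda^G\perp G,\qquad \lambda^g_i=0~~(i\in I_{-0}),\qquad\lambda^u_i=0~~(i\in I_{0+}).\label{W2}
\end{gather}
It is \emph{C-stationary} if the multipliers can be chosen with $\lambda^g_i\lambda^u_i\ge0$ for all $i\in I_{00}$. It is \emph{M-stationary} if, in addition, $\lambda_i^g$ and $\lambda_i^u$ are not both negative for any $i\in I_{00}$.

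\emph{MPCC-MFCQ} means that \eqref{W1}--\eqref{W2} with $\nabla F$ deleted has only the zero solution. It is implied by \emph{MPCC-LICQ}, which is linear independence of the constraint gradients (LICQ) in the tightened problem
\begin{equation}\label{TNLP}
\min_{x,y,u}~F\quad\mbox{s.t.}\quad G_l=0~(l\in I_G),~~g_i=0~(i\in I_g),~~u_i=0~(i\notin I_{0+}),~~\nabla_yL=0.
\end{equation}
Following \cite{JRS}, a weakly stationary point is \emph{nondegenerate} if the Jacobian of the Lagrange system of \eqref{TNLP} is nonsingular, $\lambda^G_l>0$ for $l\in I_G$, and $\lambda^g_i\lambda^u_i\ne0$ for $i\in I_{00}$. This includes MPCC-LICQ, so the multipliers are unique.

For $D\subseteq\{1,\dots,p\}$, moving the constraints in $D$ to the leader gives
\[
({\rm BP}_D)\qquad\min~F\quad\mbox{s.t.}\quad G\le0,~~g_i\le0~(i\in D),~~y\in\arg\min_{y'}\{f(x,y'):g_i(x,y')\le0,~i\notin D\}.
\]

\begin{defi}\rm
The point $(\bar x,\bar y,\bar u)$ is \emph{C$_D$-stationary} if \eqref{W1}--\eqref{W2} has a solution with
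\[
\bar u_i=0,~~\lambda^g_i\ge0\quad(i\in D),\qquad\qquad\lambda^g_i\lambda^u_i\ge0\quad(i\in I_{00}\setminus D).
\]
\end{defi}
This is C-stationarity for the MPCC of BP$_D$, with the lower-level multiplier extended by zero on $D$.

\subsection{A family of duality-based relaxations}

Fix disjoint nonempty sets $J_1,\dots,J_r\subseteq\{1,\dots,p\}$, called \emph{blocks}, and let $J_0$ contain the remaining indices. Fix $\omega\in[0,1)$ and put $\varphi_b:=\sum_{i\in J_b}u_ig_i(x,z)$ for $0\le b\le r$. For $t,s\ge0$, consider the following problem in $w=(x,y,z,u)$:
\begin{eqnarray}
{\rm R}(t,s)\qquad\min&&F(x,y)\nonumber\\
\mbox{s.t.}&&G(x,y)\le0,~~g(x,y)\le0,~~\nabla_yL(x,z,u)=0,~~u\ge0,\nonumber\\
&&f(x,y)-f(x,z)-\varphi_0-\omega\textstyle\sum_{b=1}^r\varphi_b\le t,\label{gap}\\
&&\varphi_b\ge-s\quad(b=1,\dots,r).\nonumber
\end{eqnarray}
For $\omega=s=0$, the underlying dual is the partitioned dual of Mond and Weir \cite{MW}. With these values, $r=0$ gives WDP$(t)$, the single block $\{1,\dots,p\}$ gives MDP$_1(t)$, and $p$ singleton blocks give eMDP$(t)$. We call $D$ \emph{admissible} if $D=\emptyset$, or if $\omega=0$ and $D$ is a union of blocks.

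Up to a constant, the Fritz John function of R$(t,s)$ is
\[
\tau F+\nu^TG+\eta^Tg(x,y)+\alpha\big(f(x,y)-f(x,z)\big)-\sum_{b=0}^r\gamma_b\varphi_b+\beta^T\nabla_yL(x,z,u)-\zeta^Tu.
\]
Here $\tau\ge0$, $\gamma_0=\alpha\ge0$, $\alpha=0$ unless \eqref{gap} is active, and
\begin{equation}\label{K0}
0\le\nu\perp G(x,y),\quad0\le\eta\perp g(x,y),\quad0\le\zeta\perp u,\quad0\le\gamma_b-\omega\alpha\perp\varphi_b+s~~(b\ge1).
\end{equation}
These sign and complementarity conditions are understood whenever we speak of multipliers. Define
\[
\lambda:=\eta-\alpha u,\qquad\mu_i:=(\gamma_b-\alpha)u_i\quad(i\in J_b,~0\le b\le r).
\]
After adding the $z$-equation to the $y$-equation, stationarity at a feasible point reads
\begin{gather}
\tau\nabla F+\nabla G\,\nu+\nabla g(x,y)\lambda+\alpha\big[\nabla L(x,y,u)-\nabla L(x,z,u)\big]=\nabla g(x,z)\mu-W(x,z,u)\beta,\label{K1}\\
H(x,z,u)\beta=\nabla_yg(x,z)\mu,\label{K2}\\
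\nabla_yg_i(x,z)^T\beta-\gamma_bg_i(x,z)=\zeta_i\quad(i\in J_b,~0\le b\le r).\label{K3}
\end{gather}
A feasible point is an \emph{$\varepsilon$-KKT point} if these equations hold with $\tau=1$ up to errors of norm at most $\varepsilon$.

A point $\bar w=(\bar x,\bar y,\bar y,\bar u)$ is feasible to R$(0,0)$ exactly when $(\bar x,\bar y,\bar u)$ is feasible to MPCC, because all $\varphi_b$ are nonpositive when $z=y$, $g(x,y)\le0$, and $u\ge0$. We reserve the symbol $\bar w$ for such points.

\begin{defi}\label{def-reg}\rm
A feasible point $(\bar x,\bar y,\bar u)$ of MPCC is \emph{regular} for the given blocks if the following hold.
\begin{itemize}
\item[(A1)] If $\mu$ is supported on $I_g\setminus J_0$, is nonnegative or nonpositive on each block, and satisfies $\nabla_yg(\bar x,\bar y)\mu=0$, then $\mu=0$.
\item[(A2)] $H(\bar x,\bar y,\bar u)$ is positive definite on $T:=\{d:\sum_{i\in J_b}\bar u_i\nabla_yg_i(\bar x,\bar y)^Td=0,~b=1,\dots,r\}$.
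\end{itemize}
\end{defi}
For WDP, (A1) is void and $T=\R^m$. For MDP, (A1) is the lower-level MFCQ and $T=\nabla_yf(\bar x,\bar y)^\perp$. For eMDP, (A1) is the lower-level LICQ and (A2) is the strong second-order sufficient condition (SSOSC), that is, positive definiteness on $\{d:\nabla_yg_i^Td=0,~i\in I_{0+}\}$. We refer to LICQ together with SSOSC as \emph{strong regularity}. For any blocks, LICQ implies (A1), and (A2) implies SSOSC.

For a convex lower level, every member of the family is exact, and limits satisfying (A2) have the form $\bar w$.

\begin{lema}\label{lem-convex}
Let the lower level be convex and $(x,y,z,u)$ be feasible to {\rm R}$(0,0)$. Then $(x,y,u)$ is feasible to {\rm MPCC}. If {\rm(A2)} holds at $(x,y,u)$, then $z=y$.
\end{lema}

\begin{proof}
Since $z$ minimizes $L(x,\cdot,u)$,
\[
f(x,y)\le L(x,z,u)-(1-\omega)\textstyle\sum_{b\ge1}\varphi_b\le L(x,z,u)\le L(x,y,u)\le f(x,y).
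\]
Hence $y$ also minimizes $L(x,\cdot,u)$, $u^Tg(x,y)=0$, and $\varphi_b=0$ for $b\ge1$. This gives the first assertion. The function $L(x,\cdot,u)$ is constant on the segment $[y,z]$, so its convex summands $\sum_{i\in J_b}u_ig_i(x,\cdot)$ are affine there. For $b\ge1$ they vanish at both ends. Thus $z-y\in T$ and $(z-y)^TH(x,y,u)(z-y)=0$, and (A2) gives $z=y$.
\end{proof}

\section{Limits of KKT points}\label{limits}

\subsection{Every limit is C-stationary after a transfer of constraints}

Convexity is not assumed in this subsection. We start with an estimate for the multipliers of the dual constraints. Testing \eqref{K2} with $\beta$ is a standard step in converse duality. The point here is to obtain a bound that is uniform in $\alpha$ and $s$.

\begin{lema}\label{lem-est}
Let $(\bar x,\bar y,\bar u)$ be regular. There are a neighborhood $U$ of $\bar w$ and $C>0$ with the following property. Let $w\in U$ be feasible to {\rm R}$(t,s)$ with $s\le1$, and let $\gamma_0=\alpha\ge0$ and $\gamma_1,\dots,\gamma_r$ satisfy the last condition in \eqref{K0}. If
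\[
\|H(x,z,u)\beta-\nabla_yg(x,z)\mu\|\le\varepsilon,\qquad|\nabla_yg_i(x,z)^T\beta-\gamma_bg_i(x,z)|\le\varepsilon\quad(i\in J_b,~u_i>0),
\]
then $\|\beta\|+\|\mu\|\le C(\alpha\sqrt s+\varepsilon)$.
\end{lema}

\begin{proof}
All functions are evaluated at $(x,z,u)$, and sums over $b$ run from $1$ to $r$. Put $n_b:=\sum_{i\in J_b}u_i\nabla_yg_i$. The hypotheses give
\begin{equation}\label{ident}
n_b^T\beta=\gamma_b\varphi_b+O\Big(\varepsilon\sum_{i\in J_b}u_i\Big),\qquad
\beta^TH\beta=\sum_b(\gamma_b-\alpha)\gamma_b\varphi_b+O\big(\varepsilon(\|\beta\|+\|\mu\|)\big).
\end{equation}
By (A2) and Finsler's lemma, there is $K>0$ such that $H+K\sum_bn_bn_b^T$ is uniformly positive definite near $\bar w$. Therefore
\[
c\|\beta\|^2\le\sum_bq_b+C\varepsilon(\|\beta\|+\|\mu\|+\varepsilon),\qquad q_b:=\gamma_b\varphi_b(\gamma_b-\alpha+2K\gamma_b\varphi_b).
\]
Since $\varphi_b$ vanishes at $\bar w$, we may assume $2K|\varphi_b|\le(1-\omega)/2$ on $U$. If $\varphi_b=-s$, then $q_b\le s\gamma_b(\alpha-\gamma_b/2)$. If $\varphi_b>-s$, then $\gamma_b=\omega\alpha$ and
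\[
q_b=-\omega\alpha^2\varphi_b(1-\omega-2K\omega\varphi_b)\le\tfrac32s\alpha^2.
\]
In both cases $q_b\le s(2\alpha^2-\gamma_b^2/4)$. With $\Theta:=\|\beta\|+\sqrt s\sum_b\gamma_b$ and $\delta:=\alpha\sqrt s+\varepsilon$, we obtain
\begin{equation}\label{theta}
\Theta^2\le C\delta(\delta+\Theta+\|\mu\|).
\end{equation}

Write $\mu=\mu'+\mu''$, where $\mu'$ is supported on $I_g$ and $\mu''$ on $I_{-0}$. Given $\kappa>0$, shrink $U$ so that $g_i\le\kappa$ for $i\in I_g$ and $g_i\le-c$ for $i\in I_{-0}$, with $c$ independent of $\kappa$. The constraint $\varphi_b\ge-s$ yields
\[
c\sum_{i\in J_b\cap I_{-0}}u_i\le s+\kappa\sum_{i\in J_b\cap I_g}u_i.
\]
Multiplying by $|\gamma_b-\alpha|$ and summing, we get $\|\mu''\|\le C(\Theta+\delta+\kappa\|\mu'\|)$. The vectors considered in (A1) form a closed cone containing $\mu'$, so near $\bar w$ we also have
\[
c\|\mu'\|\le\|\nabla_yg\,\mu'\|\le C(\|\beta\|+\varepsilon+\|\mu''\|).
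\]
For small $\kappa$, these two bounds give $\|\mu\|\le C(\Theta+\delta)$. Then \eqref{theta} gives $\Theta\le C\delta$, and the assertion follows.
\end{proof}

The multiplier $\alpha$ is in general unbounded as $t\to0$. As in the analysis of penalty methods \cite{Kwon,BZZ}, the multiplier $\lambda^L$ will be the limit of a scaled difference of two lower-level points.

\begin{lema}\label{lem-limit}
Let $(\bar x,\bar y,\bar u)$ be regular and satisfy MPCC-MFCQ. Let $t_k>0$ and $t_k,\,s_k/t_k,\,\varepsilon_k\to0$. Suppose that $w^k\to\bar w$ is feasible to {\rm R}$(t_k,s_k)$ and has multipliers with $\tau_k+\alpha_k>0$ satisfying \eqref{K1}--\eqref{K3} up to errors $\varepsilon_k\tau_k$. Then, along a subsequence, $\tau_k>0$ and
\[
\tau_k^{-1}\big(\nu^k,\ \lambda^k,\ \alpha_k(y^k-z^k)\big)\to(\lambda^G,\lambda^g,\lambda^L).
\]
The limit certifies C$_D$-stationarity, where $D$ is a possibly empty union of blocks $J_b$ with $\gamma^k_b/\alpha_k\to0$.
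\end{lema}

\begin{proof}
We omit the index $k$ and put
\[
d:=\alpha(y-z),\qquad\Lambda:=\tau+\|\nu\|+\|\lambda\|+\|d\|,\qquad\delta:=\alpha\sqrt s+\varepsilon\tau.
\]
By Lemma \ref{lem-est}, $\|\beta\|+\|\mu\|\le C\delta$.

(i) We first show that
\begin{equation}\label{key}
\alpha^2t\le C(\Lambda+\delta)^2.
\end{equation}
We may assume $\alpha>0$. Then \eqref{gap} is active, that is,
\begin{equation}\label{gapid}
t=\big[L(x,y,u)-L(x,z,u)\big]-u^Tg(x,y)+(1-\omega)\textstyle\sum_{b\ge1}\varphi_b.
\end{equation}
Since $\nabla_yL(x,z,u)=0$, the bracket is at most $C\|d\|^2/\alpha^2$. We bound the other terms separately on each $J_b$. Let $\theta:=(1+\omega)/2$.

Suppose that $\gamma_b\ge\theta\alpha$, which includes $b=0$. If $b\ge1$, then $\varphi_b=-s\le0$ by \eqref{K0}. Let $i\in J_b$ with $u_ig_i(x,y)\ne0$. Then $\zeta_i=0$, so \eqref{K3} gives $\alpha|g_i(x,z)|\le C\delta$, and hence $\alpha|g_i(x,y)|\le C(\delta+\Lambda)$. Also $\eta_i=0$, so $\alpha u_i=|\lambda_i|\le\Lambda$. Thus $-\alpha^2u_ig_i(x,y)\le C(\Lambda+\delta)^2$.

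Suppose that $\gamma_b<\theta\alpha$. Then $\alpha u_i\le C|\mu_i|\le C\delta$ on $J_b$. The contribution of $J_b$ to \eqref{gapid} is
\[
\sum_{i\in J_b}u_i\big(g_i(x,z)-g_i(x,y)\big)-\omega\varphi_b\le C\delta\|d\|/\alpha^2+s,
\]
and $\alpha^2s\le\delta^2$. This proves \eqref{key}.

Since $s/t\to0$, \eqref{key} implies $\alpha\sqrt t\le C\Lambda$ for large $k$. Hence $\Lambda>0$ and $\delta=o(\Lambda)$.

(ii) Take a subsequence with $(\tau,\nu,\lambda,d)/\Lambda\to(\bar\tau,\lambda^G,\lambda^g,\lambda^L)\ne0$. Dividing \eqref{K1} by $\Lambda$ gives \eqref{W1} with $\bar\tau\nabla F$ in place of $\nabla F$. Moreover, $0\le\lambda^G\perp G(\bar x,\bar y)$ and
\begin{equation}\label{lamu}
\lambda^u_i=\lim\ \alpha\big(g_i(x,y)-g_i(x,z)\big)/\Lambda.
\end{equation}
If $\alpha/\Lambda\to0$, then $\lambda^L=0$ and $\lambda^g=\lim\eta/\Lambda$, so the remaining conditions hold with $D=\emptyset$. Otherwise we may assume that $\alpha\ge c\Lambda$, so that $\delta=o(\alpha)$, and that each $\gamma_b/\alpha$ converges in $[0,\infty]$. Let $D$ be the union of the blocks for which this limit is zero.

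For $i\in D$, we have $\alpha u_i\le2|\mu_i|\le C\delta$. Hence $\bar u_i=0$ and $\lambda^g_i=\lim\eta_i/\Lambda\ge0$, with $\lambda_i^g=0$ if $i\in I_{-0}$.

For $i\in J_b\setminus D$, we have $\gamma_b\ge c\alpha$. Put $\rho_i:=\alpha\zeta_i/\gamma_b\ge0$. Then $\rho_iu_i=0$, and \eqref{K3} gives $\alpha g_i(x,z)=-\rho_i+O(\delta)$. By \eqref{lamu} and \eqref{K0},
\[
\lambda^g_i\lambda^u_i=\lim\frac{(\eta_i-\alpha u_i)(\rho_i+\alpha g_i(x,y))}{\Lambda^2}=\lim\frac{\eta_i\rho_i-\alpha^2u_ig_i(x,y)}{\Lambda^2}\ge0.
\]
If $i\in I_{-0}$, then $\rho_i>0$ for large $k$, so $u_i=\eta_i=0$ and $\lambda^g_i=0$. If $i\in I_{0+}$, then $\rho_i=0$, and for each large $k$ either $g_i(x,y)=0$ or $\alpha=|\lambda_i|/u_i\le C\Lambda$. As $g_i(x,y)\to0$, this gives $\lambda^u_i=0$.

Finally, MPCC-MFCQ excludes $\bar\tau=0$, and we divide the multipliers by $\bar\tau$.
\end{proof}

\begin{thm}\label{th-limit}
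Let $t_k>0$ and $t_k,\,s_k/t_k,\,\varepsilon_k\to0$. Let $w^k$ be an $\varepsilon_k$-KKT point of {\rm R}$(t_k,s_k)$, and let $w^k\to\bar w$. If $(\bar x,\bar y,\bar u)$ is regular and satisfies MPCC-MFCQ, then it is C$_D$-stationary for some admissible $D$. In particular, it is C-stationary if $r=0$ or $\omega>0$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem-limit} with $\tau_k=1$. If $\omega>0$, then $\gamma_b\ge\omega\alpha$ forces $D=\emptyset$.
\end{proof}

\subsection{Every admissible transfer occurs}

The stationarity notions above differ only if $I_{00}\ne\emptyset$. At such points, Theorem \ref{th-limit} has a converse.

\begin{thm}\label{th-converse}
Let $D$ be admissible. Let $(\bar x,\bar y,\bar u)$ be a nondegenerate C$_D$-stationary point with $I_{00}\ne\emptyset$ at which SSOSC holds. Then, for every small $t>0$, {\rm R}$(t,0)$ has a KKT point $w(t)$ with $\|w(t)-\bar w\|=O(\sqrt t)$.
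\end{thm}

\begin{proof}
Split $I_{00}$ into $P:=\{i\in I_{00}:\lambda^g_i>0\}$ and $N:=\{i\in I_{00}:\lambda^g_i<0\}$. Then $D\subseteq P\cup I_{-0}$, $\lambda^u_i<0$ on $N$, and $\lambda^u_i>0$ on $P\setminus D$. For a parameter $\sigma$, consider the following square system in $(x,z,u,d,\lambda,\nu)$, where $y:=z+\sigma d$:
\begin{gather*}
\nabla F(x,y)+\nabla G(x,y)\nu+\nabla g(x,y)\lambda+\textstyle\int_0^1W(x,z+\theta\sigma d,u)d\,{\rm d}\theta=0,\\
\nabla_yL(x,z,u)=0,\qquad G_l(x,y)=0~~(l\in I_G),\qquad\nu_l=0~~(l\notin I_G),\\
\begin{array}{lll}
g_i(x,z)=0,&\int_0^1\nabla_yg_i(x,z+\theta\sigma d)^Td\,{\rm d}\theta=0\quad&(i\in I_{0+}),\\
g_i(x,z)=0,&u_i+\sigma\lambda_i=0&(i\in N),\\
g_i(x,y)=0,&u_i=0&(i\in P),\\
\lambda_i=0,&u_i=0&(i\in I_{-0}).
\end{array}
\end{gather*}
The system is of class $C^1$. For $\sigma=0$, it is the Lagrange system of \eqref{TNLP}, with $\lambda^u$ eliminated and zero multipliers appended for the inactive constraints. By nondegeneracy and the implicit function theorem, it has a $C^1$ curve of solutions through $(\bar x,\bar y,\bar u,\lambda^L,\lambda^g,\lambda^G)$.

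For small $\sigma>0$, put $\alpha:=1/\sigma$, $\eta:=\lambda+\alpha u$, and $\beta:=0$. Put $\gamma_b:=0$ for the blocks contained in $D$, $\gamma_b:=\alpha$ otherwise, and $\zeta_i:=-\gamma_bg_i(x,z)$ for $i\in J_b$. Every product $u_ig_i(x,z)$ vanishes, so $\varphi_b=0$ and $\zeta\perp u$. Since $u$ vanishes on $D$, we have $\mu=0$, and \eqref{K1}--\eqref{K3} hold with $\tau=1$. Admissibility gives $\gamma_b\ge\omega\alpha$. The conditions on $G$ and $\nu$ follow by continuity. The remaining signs follow from $g_i(x,y)-g_i(x,z)=\sigma\lambda^u_i+o(\sigma)$:
\begin{itemize}
\item for $i\in I_{0+}$, we have $g_i(x,y)=g_i(x,z)=0$ and $u_i,\eta_i>0$;
\item for $i\in N$, we have $u_i>0$, $\eta_i=\zeta_i=0$, and $g_i(x,y)<0$;
\item for $i\in P$, we have $\eta_i>0$, and either $i\in D$ and $\zeta_i=0$, or $g_i(x,z)<0$ and $\zeta_i>0$;
\item for $i\in I_{-0}$, we have $\eta_i=0$, $g_i(x,y)<0$, and $\zeta_i\ge0$.
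\end{itemize}
Thus $(x,y,z,u)$ is a KKT point of R$(t(\sigma),0)$, where
\[
t(\sigma):=L(x,y,u)-L(x,z,u)-\sum_{i\in N}u_ig_i(x,y)=\sigma^2\Big(\tfrac12(\lambda^L)^TH(\bar x,\bar y,\bar u)\lambda^L+\sum_{i\in N}\lambda^g_i\lambda^u_i+o(1)\Big).
\]
We have $\lambda^L\ne0$ because $\lambda^u_i\ne0$ on $I_{00}$. By \eqref{W2} and SSOSC, the leading coefficient is positive. So every small $t>0$ equals $t(\sigma)$ for some $\sigma=O(\sqrt t)$.
\end{proof}

Combining the two theorems gives the following description.

\begin{cor}\label{cor-table}
Let $(\bar x,\bar y,\bar u)$ be a nondegenerate weakly stationary point with $I_{00}\ne\emptyset$ that is regular for the scheme considered. Then $\bar w$ is a limit of KKT points as $t\downarrow0$ if and only if the following condition holds.
\begin{center}\rm
\begin{tabular}{ll}
\toprule
Scheme&Condition\\
\midrule
WDP$(t)$, weighted eMDP&$\lambda^g_i\lambda^u_i\ge0$ for all $i\in I_{00}$\\
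MDP$_1(t)$&$\lambda^g_i\lambda^u_i\ge0$ for all $i\in I_{00}$, or else $\bar u=0$ and $\lambda^g\ge0$\\
eMDP$(t)$&for each $i\in I_{00}$, $\lambda^g_i\ge0$ or $\lambda^u_i\le0$\\
\bottomrule
\end{tabular}
\end{center}
\end{cor}

\begin{rem}\rm
None of these limits is covered by \cite[Theorem B.3]{LLZ}. If $\bar w$ were a KKT point of R$(0,0)$, Lemma \ref{lem-est} would give $\beta=0$ and $\mu=0$. Then \eqref{K1} would give \eqref{W1}--\eqref{W2} with $\lambda^L=0$, contrary to nondegeneracy. Hence MDP and eMDP violate the CPLD at each of their limits in Corollary \ref{cor-table}, including those that solve BP.
\end{rem}

\begin{ex}\label{ex-exp}\rm
Consider
\[
\min~\textstyle\sum_ix_i\quad\mbox{s.t.}\quad x\in[-1,1]^n,~~y\in\arg\min_{y'}\{\tfrac12\|y'-x\|^2:y'\ge0\}.
\]
Every feasible point of MPCC is regular for any blocks and satisfies MPCC-LICQ. If $x_i\ne0$, then \eqref{W1}--\eqref{W2} gives $\lambda_i^L=0$, and hence $x_i=-1$. So the weakly stationary points are given by $x\in\{-1,0\}^n$, $y=0$, and $u=-x$. They are nondegenerate, because \eqref{TNLP} has $3n$ independent equations in $3n$ variables, $\lambda^G_l=1$ on $I_G$, and $(\lambda^g_i,\lambda^u_i)=(1,-1)$ whenever $x_i=0$.

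Only the solution $x=(-1,\dots,-1)$ is C-stationary, and it gives a KKT point of every relaxed problem with $\alpha=0$. By Lemma \ref{lem-convex} and Theorems \ref{th-limit} and \ref{th-converse}, the number of limits of KKT points is exactly $1$ for WDP$(t)$ and the weighted eMDP, $2$ for MDP$_1(t)$, and $2^n$ for eMDP$(t)$.
\end{ex}

\section{Classification of the relaxation schemes}\label{class}

Finer blocks allow more transfers, but they also weaken (A2). We now show that neither effect is an artifact of the proofs. A \emph{scheme} consists of blocks in $\{1,\dots,p\}$, a weight $\omega\in[0,1)$, and null sequences $t_k>0$, $s_k\ge0$.

\begin{defi}\rm
A scheme is \emph{consistent} if the following holds for every BP with a convex lower level and $p$ lower-level constraints. Whenever KKT points of R$(t_k,s_k)$ converge along a subsequence to $(\bar x,\bar y,\bar z,\bar u)$, and $(\bar x,\bar y,\bar u)$ is strongly regular and satisfies MPCC-MFCQ, the point $(\bar x,\bar y,\bar u)$ is C-stationary.
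\end{defi}

\begin{thm}\label{th-class}
A scheme is consistent if and only if its blocks are the $p$ singletons, $\omega>0$, and $s_k/t_k\to0$.
\end{thm}

\begin{proof}
For $p$ singleton blocks, regularity is strong regularity. Sufficiency therefore follows from Lemma \ref{lem-convex} and Theorem \ref{th-limit}.

For necessity we give a counterexample in each remaining case, omitting the index $k$. Each uses one or two lower-level constraints. For the other indices we take $g_i\equiv-1$, $u_i=\eta_i=0$, and $\zeta_i=\gamma_b$, and we set $\gamma_b=\omega\alpha$ on blocks containing only such indices. Each limit below is strongly regular and satisfies MPCC-LICQ.

(i) \emph{The blocks are not the $p$ singletons.} After renumbering, either $1\in J_0$ or $\{1,2\}\subseteq J_1$. In the first case let $m=1$, $a=1$, and $t'=t$. In the second let $m=2$, $a=(1,-1)$, and $t'=t+(1-\omega)s$. Take $n=1$ and
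\[
F=x,\qquad f=\textstyle\sum_{i=1}^my_i+\frac14(a^Ty-x)^4,\qquad g_i=-y_i~~(i\le m).
\]
Let $x=-(4t')^{1/4}$, $y=0$, and $u_i=1$ for $i\le m$. Determine $z$ by $a^Tz=x$, together with $z_1+z_2=s$ in the second case. This point is feasible, \eqref{gap} is active, $\varphi_1=-s$ in the second case, and $W(x,z,u)=0$. It is a KKT point with
\[
\alpha=-x^{-3},\qquad\beta=\alpha z,\qquad\eta_i=\alpha(1-x^3a_i),\quad\zeta_i=0\quad(i\le m),
\]
and $\gamma_1=\alpha$ in the second case. At the limit $x=0$, $y=0$ we have $W=0$, so the $x$-component of \eqref{W1} reads $1=0$. The limit is not even weakly stationary.

(ii) \emph{The blocks are the singletons and $\omega=0$.} The points of Example \ref{ex-intro} are KKT points for every $s\ge0$, with all $\gamma_b=0$. At their limit $(\lambda^g_1,\lambda^u_1)=(1,-1)$.

(iii) \emph{We have $1\in J_1$ and $s_k/t_k\not\to0$.} Along a subsequence, $s>0$ and $t/s\le R$ for some $R$. Take $n=1$, $m=2$, and
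\[
F=-x-\kappa y_2,\qquad f=\tfrac12(y_1-x)^2+\tfrac12y_2^2,\qquad g_1=-y_1.
\]
Consider the equation
\begin{equation}\label{eqM}
\frac1{2M}\Big(1+\frac{\kappa^2}{(M+1)^2}\Big)=\frac ts+1-\omega.
\end{equation}
Its left side decreases to zero as $M\to\infty$. Fix $\kappa$ so large that the left side exceeds $R+1$ at $M_0:=1/(1-\omega)$. Then \eqref{eqM} has a solution $M\ge M_0$, which is bounded along the subsequence. Put
\begin{gather*}
z=(\sqrt{s/M},0),\qquad u_1=\sqrt{sM},\qquad x=z_1-u_1,\qquad\alpha=(M+1)/z_1,\qquad y=(0,\kappa/\alpha),\\
\gamma_1=\frac{M\alpha}{M+1}\ge\omega\alpha,\qquad\beta=(M,0),\qquad\eta_1=-\alpha x\ge0,\qquad\zeta_1=0.
\end{gather*}
Then $\nabla_yL(x,z,u)=0$ and $\varphi_1=-s$, and \eqref{eqM} says that \eqref{gap} is active. The stationarity equations for $x$, $y_1$, $y_2$, $z_1$, and $u_1$ are
\[
\alpha z_1-\beta_1=1,\quad\eta_1=-\alpha x,\quad\alpha y_2=\kappa,\quad\beta_1=(\alpha-\gamma_1)u_1,\quad\beta_1=\gamma_1z_1,
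\]
and all of them hold. These KKT points tend to the origin, where $(\lambda^g_1,\lambda^u_1)=(-1,1)$. The origin is not C$_D$-stationary for any $D$.
\end{proof}

\begin{rem}\rm
Part (i) shows that (A2) cannot be replaced by SSOSC in Theorem \ref{th-limit}. Part (iii) is also valid for $t=0$, so both MDP$_2$ and MDP$_3$ have limits that no transfer of constraints explains. The endpoint $\omega=1$, excluded from our family, fails too: with singleton blocks, the first example in (i) remains valid with $\gamma_1=\alpha$.
\end{rem}

The problem eMDP$(t)$ violates the MFCQ wherever $u_i=0$ and $g_i(x,z)\le0$ for some $i$, since the gradient of $u_ig_i(x,z)$ is then a nonpositive multiple of that of $u_i$. A small positive $s$, such as $s=t^2$, removes this defect from the weighted eMDP without affecting consistency.

\begin{cor}\label{cor-MFCQ}
Let $(\bar x,\bar y,\bar u)$ be regular and satisfy MPCC-MFCQ. Let $t_k,s_k>0$ and $t_k,\,s_k/t_k\to0$. If $w^k\to\bar w$ is feasible to {\rm R}$(t_k,s_k)$, then the MFCQ holds at $w^k$ for all large $k$.
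\end{cor}

\begin{proof}
Otherwise, infinitely many $w^k$ have nonzero multipliers satisfying \eqref{K1}--\eqref{K3} with $\tau=0$. By Lemma \ref{lem-limit}, $\alpha=0$ for all but finitely many of them. Lemma \ref{lem-est} then gives $\beta=0$ and $\mu=0$. If $\gamma_b>0$, then $\varphi_b=-s\ne0$, which would give $\mu\ne0$. So all $\gamma_b$ vanish, $\zeta=0$, and $\nabla G\,\nu+\nabla g(x,y)\eta=0$ with $(\nu,\eta)\ne0$. Normalizing and passing to the limit contradicts MPCC-MFCQ.
\end{proof}

\section{Local minimizers of the relaxed problems}\label{local}

\subsection{Relaxing only the gap constraint}

For $s=0$ and a regular lower level satisfying LICQ, the transfer of constraints does not affect local minimizers. The next result is an analogue of the second-order theorem of Scholtes \cite{Scholtes}. The minimizers are not assumed to be KKT points.

\begin{thm}\label{th-local}
Let $t_k>0$ tend to zero, and let $w^k\to\bar w$ be local minimizers of {\rm R}$(t_k,0)$. If the lower-level LICQ, {\rm(A2)}, and MPCC-LICQ hold at $(\bar x,\bar y,\bar u)$, then this point is M-stationary.
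\end{thm}

\begin{proof}
Let HP denote the problem $\min\{F:G\le0,~g\le0\}$. If infinitely many $(x^k,y^k)$ are Fritz John points of HP, then so is $(\bar x,\bar y)$. By MPCC-LICQ it is a KKT point of HP, which gives M-stationarity with $\lambda^L=0$. We may therefore assume that no $(x^k,y^k)$ is a Fritz John point of HP, and that $I:=\{i:u^k_i>0\}\supseteq I_{0+}$ is independent of $k$. We take $k$ large and omit it.

(i) Fix $u_i=0$ for $i\notin I$, and delete the constraints $u\ge0$ and the block constraints with $J_b\cap I=\emptyset$. The point $w$ is a local minimizer of the resulting problem, so it has nonzero Fritz John multipliers. Set $\gamma_b=\alpha$ for the deleted blocks. Lemma \ref{lem-est} with $s=\varepsilon=0$ gives $\beta=0$ and $\mu=0$, so $\gamma_b=\alpha$ for all $b$. If $\alpha=0$, then $(x,y)$ is a Fritz John point of HP. Hence $\alpha>0$, and \eqref{K3} gives $g_i(x,z)=0$ for $i\in I$. In particular, $I\subseteq I_g$.

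(ii) We show that $g(x,z)\le0$. Suppose that $g_j(x,z)>0$, so that $j\in I_g\setminus I$. By LICQ and SSOSC, the system
\begin{equation}\label{branch}
\nabla_yL(x',z',u')=0,\qquad g_i(x',z')=0\quad(i\in I)
\end{equation}
determines $z'$ and $(u'_i)_{i\in I}$ locally as $C^2$ functions of $x'$ and $(u'_i)_{i\notin I}$. Fix a small $u'_j>0$ and let $u'_i=0$ for $i\notin I\cup\{j\}$. For $x'$ near $x$, we then have $u'\ge0$ and $u_i'g_i(x',z')\ge0$ for all $i$.

At $x'=x$, LICQ gives $z'\ne z$. By SSOSC, $z$ is a strict local minimizer of $f(x,\cdot)$ subject to $g_i(x,\cdot)=0$, $i\in I$. Hence $f(x,z')>f(x,z)$, and \eqref{gap} is strict at $(x,y,z',u')$. Consequently every feasible point of HP near $(x,y)$ extends to a feasible point of R$(t,0)$ in the neighborhood on which $w$ is optimal. Then $(x,y)$ is a local minimizer of HP, a contradiction.

It follows that \eqref{K0}--\eqref{K3} hold with $\zeta=-\alpha g(x,z)$. By Lemma \ref{lem-limit}, we may assume that $\tau=1$ and that $(\nu,\lambda,\alpha(y-z))$ converges to multipliers certifying C-stationarity.

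(iii) Suppose that $\lambda^g_j<0$ and $\lambda^u_j<0$ for some $j\in I_{00}$. Since $\eta_j-\alpha u_j\to\lambda^g_j$ and $u_j\to0$, we have $j\in I$ and $\alpha\to\infty$. Since $g_j(x,z)=0$, we have $\alpha g_j(x,y)\to\lambda^u_j$, so $g_j(x,y)<0$.

Let $z(x')$ solve \eqref{branch} with $u'_i=0$ for $i\notin I$, and put $V(x'):=f(x',z(x'))=L(x',z(x'),u)$. Then $(x,y)$ is a local minimizer of
\begin{equation}\label{VP}
\min~F\quad\mbox{s.t.}\quad G\le0,~~g\le0,~~f-V\le t.
\end{equation}
By \eqref{K1}, its multipliers are $(\nu,\eta,\alpha)$.

By MPCC-LICQ, for any $a_1,a_2\in\R$ there are $e=(e_x,e_y)$ and $v\in\R^p$ such that, at $(\bar x,\bar y,\bar u)$,
\begin{gather*}
\nabla G_l^Te=0~~(l\in I_G),\qquad\nabla g_i^Te=0~~(i\in I_g\setminus\{j\}),\qquad\nabla g_j^Te=a_1,\\
W^Te+\nabla_yg\,v=0,\qquad v_i=0~~(i\notin I_{0+}\cup\{j\}),\qquad v_j=a_2.
\end{gather*}
By \eqref{W1}, $\nabla F^Te=-\lambda^g_ja_1+\lambda^u_ja_2$. The choice $(a_1,a_2)=(1,0)$ shows that the vectors
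\begin{equation}\label{indep}
\nabla F,\qquad\nabla G_l~~(l\in I_G),\qquad\nabla g_i~~(i\in I_g\setminus\{j\})
\end{equation}
are linearly independent at $(\bar x,\bar y)$, and hence nearby. As $\alpha\nabla(f-V)=-\nabla F-\nabla G\,\nu-\nabla g\,\eta$, problem \eqref{VP} satisfies LICQ at $(x,y)$.

Now take $(a_1,a_2)=(\lambda^u_j,\lambda^g_j)$, so that $\nabla F^Te=0$. Choose $e^k\to e$ orthogonal to the vectors \eqref{indep} at $(x^k,y^k)$. The second-order necessary condition for \eqref{VP}, with $\eta=\lambda+\alpha u$, gives
\[
(e^k)^T\nabla^2L(x,y,u)e^k-(\hat e^k)^T\nabla^2L(x,z,u)\hat e^k\ge-C/\alpha,\qquad\hat e^k:=\big(e^k_x,\ \nabla z(x)^Te^k_x\big).
\]
The Jacobian of \eqref{branch} is nonsingular at the limit, so $\hat e^k$ converges to some $\hat e=e+(0,h)$ with $\nabla g_i^T\hat e=0$ for $i\in I$. At $(\bar x,\bar y,\bar u)$ we obtain $e^T\nabla^2L\,e\ge\hat e^T\nabla^2L\,\hat e$. On the other hand, $\nabla_yg_i^Th=0$ for $i\in I_{0+}$ and $\nabla_yg_j^Th=-a_1$. By SSOSC,
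\[
\hat e^T\nabla^2L\,\hat e-e^T\nabla^2L\,e=2h^TW^Te+h^THh=2a_1a_2+h^THh>0.
\]
This contradiction proves M-stationarity.
\end{proof}

\subsection{Relaxing the dual constraint}

Theorem \ref{th-local} covers MDP$_1$ and eMDP. It fails for both as soon as $s>0$, however small $s$ is compared with $t$.

\begin{ex}\label{ex-strict}\rm
In Example \ref{ex-intro}, let the lower-level constraints be $g_1=-y$ and $g_2=y-1$. Let $\omega=0$, and take either the block $\{1,2\}$ or the two singletons. For small $t\ge0$ and $s>0$, define $\rho_*>0$ and $x_*<0$ by
\[
x_*=-\sqrt{\rho_*^2+2t},\qquad\rho_*(1-x_*+\rho_*)=s.
\]
The point $w_*$ with $x=x_*$, $y=0$, $z=x_*-\rho_*$, and $u=(0,\rho_*)$ is feasible to R$(t,s)$.

Consider any feasible point with $x\le x_*$ and $\rho:=x-z=u_2-u_1>0$. For either choice of blocks, the dual constraints imply $\rho(1-x_*+\rho)+u_1\le s$, so $\rho\le\rho_*$. The gap constraint gives $y-x\le\sqrt{\rho^2+2t}\le-x_*$. Since $y\ge0$ and $x\le x_*$, equality holds throughout. Hence $x=x_*$, $y=0$, $\rho=\rho_*$, and $u_1=0$.

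Thus $w_*$ is a strict local minimizer. As $(t,s)\to0$, it tends to the origin, which satisfies the lower-level LICQ, (A2), and MPCC-LICQ, but is not C-stationary. In particular, MDP$_2$ and MDP$_3$ create strict local minimizers for a leader who minimizes $x$ over a half-line.
\end{ex}

\subsection{Linear bilevel programs}

For a linear lower level, LICQ typically fails where the optimal basis changes. There eMDP$(t)$ can have spurious local minimizers as well. They resemble those found for the unrelaxed MPCC by Dempe and Dutta \cite{DD}, and the relaxation does not remove them.

\begin{thm}\label{th-linear}
Let $f=q^Ty$ and $g=Ax+By-a$, and let $u$ be any vertex of $\{u\ge0:q+B^Tu=0\}$. For every $t\ge0$, each minimizer $(x,y)$ of
\begin{equation}\label{LPu}
\min~F\quad\mbox{\rm s.t.}\quad G\le0,~~g\le0,~~-u^Tg\le t
\end{equation}
extends to a local minimizer $(x,y,z,u)$ of {\rm eMDP}$(t)$.
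\end{thm}

\begin{proof}
The rows of $B$ indexed by $I:=\{i:u_i>0\}$ are linearly independent, so there is $z$ with $g_i(x,z)=0$ for $i\in I$. For all $(x',y',z')$,
\[
q^T(y'-z')=u^Tg(x',z')-u^Tg(x',y').
\]
Hence $(x,y,z,u)$ is feasible to eMDP$(t)$. A nearby feasible point $(x',y',z',u')$ has $u'_i>0$, and therefore $g_i(x',z')\ge0$, for $i\in I$. By the same identity, $(x',y')$ is feasible to \eqref{LPu}.
\end{proof}

\begin{ex}\label{ex-linear}\rm
Consider
\[
\min~\textstyle\sum_{i=1}^n2^ix_i\quad\mbox{s.t.}\quad x\in[-1,1]^n,~~y\in\arg\min_{y'}\{\sum_iy'_i:y'\ge x,~y'\ge-x\},
\]
which has exactly one local minimizer. The dual vertices correspond to $\sigma\in\{\pm1\}^n$, and the last constraint of \eqref{LPu} is $\sum_i(y_i-\sigma_ix_i)\le t$. For $t=0$, the optimal values of \eqref{LPu} are the distinct even integers $-\sum_{\sigma_i=-1}2^i$. For $t>0$, they decrease by at most $2^{n-1}t$. So, for $0<t\le2^{-n}$, eMDP$(t)$ has local minimizers with $2^n$ different objective values.

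In contrast, for $t>0$ and $s=0$, every KKT point of WDP$(t)$, MDP$_1(t)$, or the weighted eMDP is globally optimal. Suppose that $\alpha>0$. The $y$-equation shows that $\eta/\alpha$ is a lower-level multiplier at $y$, so $y$ is optimal for the follower.
\begin{itemize}
\item For WDP$(t)$ and MDP$_1(t)$, all $\gamma_b$ equal $\alpha$, by definition or by \eqref{K2}. Then \eqref{K3} shows that $z-\beta/\alpha$ is lower-level feasible and complementary to $u$.
\item For the weighted eMDP, the computation in \eqref{ident} gives $\sum_b(\gamma_b-\alpha)\gamma_b\varphi_b=0$. Every term with $\varphi_b>0$ is negative, so all $\varphi_b$ vanish. Each coordinate has a constraint with positive $u_i$, so \eqref{K3} gives $\beta=0$. Since all $\gamma_b>0$, the point $z$ is feasible and complementary to $u$.
\end{itemize}
In each case $L(x,z,u)=f(x,y)$ and $\varphi_b=0$ for $b\ge1$. The left side of \eqref{gap} is then zero, contradicting $\alpha>0$. Hence $\alpha=0$ and $\mu\ge0$, and \eqref{K2} gives $\mu=0$. By \eqref{K1}, $(x,y)$ solves the linear program $\min\{F:G\le0,~g\le0\}$.
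\end{ex}

\section{Conclusions}\label{concl}

The Mond-Weir relaxations can move whole blocks of constraints from the follower to the leader. At regular nondegenerate biactive points, this describes exactly the limits of the KKT points of MDP$_1(t)$ and eMDP$(t)$. A tighter feasible region may thus come with exponentially more spurious limits. Relaxing the dual constraint creates spurious strict local minimizers, which gives a theoretical reason to prefer MDP$_1$ to MDP$_2$ and MDP$_3$, as was done on numerical grounds in \cite{LLZ}. Within the family R$(t,s)$, the consistent schemes are precisely those with componentwise dual constraints, the gap constraint \eqref{weighted}, and $s=o(t)$.

We have not treated lower-level equality constraints or the additional variants in \cite{LLZ9}. Exactness of the weighted eMDP is proved only for convex lower levels, and its convergence theorem requires the lower-level LICQ at the limit. Its behavior without LICQ and its numerical performance remain to be studied.

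\end{document}
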